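# Mean Square Error of the Nonlinear Filter with Randomly Varying Truncations for a Random Initial State, and its Improvement

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A filter with randomly varying truncations is reset only finitely often, so its truncations are usually regarded as asymptotically free. We show that they need not be free when the initial state is random. We treat scalar known dynamics $x\mapsto x+n^{-1-\alpha}\psi(x)$, gain $a/n$, an observation function of polynomial growth with $\inf af'>1/2$, i.i.d. noise with all moments and a positive density, and an initial density on a compact interval. Apart from one degenerate case, we find the order of the mean square error. If $\alpha<1/2$ and the dynamics carry states outward across a truncation boundary, the error is asymptotic to $Cn^{-\alpha}$ for every admissible gain, although it is of order $1/n$ for almost every fixed initial state. At $\alpha=1/2$ the order is governed by a zero of a parabolic cylinder function. A vanishing modification of the bounds restores the $1/n$ law uniformly in the initial state.

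**Keywords.** Nonlinear filter; Stochastic approximation; Randomly varying truncation; Mean square error; First passage time

## 1 Introduction

Yonemochi, Hatanaka, Uosaki and Chen [13], following [12], stabilize a filter of stochastic approximation type by the randomly varying truncations of Chen and Zhu [4]. Their estimate is confined to an interval centered on an open-loop reference trajectory. When it leaves the interval, it is reset to the reference and the interval is enlarged. They state convergence with probability one and in mean square, without a rate.

For a fixed root, the truncated algorithm has the same central limit theorem as the untruncated one. See Chen [3], and Lelong [8], who assumes that the root stays away from the truncation boundaries. Andrieu, Moulines and Priouret [1] bound the tail of the number of resets. Sharia and Zhong [10] obtain rates for procedures that project instead of resetting. Mean square rates without truncation go back to Chung [5].

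A filter differs from a root-finding algorithm in two ways. Its error is averaged over a random initial state, and the state moves relative to the reference trajectory. We therefore ask what the truncations cost in mean square error when both features are present. We know of no earlier treatment of this question.

The answer depends on the time of the last reset. A few initial states are carried across a truncation boundary very late, and the filter then discards an accurate estimate. Theorem 1 gives the probability of this event and the resulting error, and Theorem 2 gives the exact constant for slowly settling dynamics. Theorem 3 removes the cost. All three are proved under Conditions B1–B5 below.

One step uses the classical martingale method for square-root boundaries, as in Breiman [2], Novikov [9] and Greenwood and Perkins [7]. See also Denisov, Sakhanenko and Wachtel [6] for weighted random walks. Our boundary is random and depends on the unknown state, so we prove the required estimate in full.

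## 2 Nonlinear Filter with Randomly Varying Truncations

For a fixed $\alpha>0$, consider the scalar system

$$x_n=g_n(x_{n-1}),\qquad g_n(x)=x+n^{-1-\alpha}\psi(x),\qquad y_n=f(x_n)+w_n,\qquad n\ge1. \tag{1}$$

Given a number $h_0$, the reference trajectory is $h_n=g_n(h_{n-1})$. Up to a shift of indices, the filter of [13] with gain $a/n$ starts from $\hat x_0=h_0$, $\sigma_0=0$ and is

$$\begin{aligned}\tilde x_n&=g_n(\hat x_{n-1})+\frac an\{y_n-f(g_n(\hat x_{n-1}))\},\\ (\hat x_n,\sigma_n)&=\begin{cases}(\tilde x_n,\ \sigma_{n-1})&\text{if }|\tilde x_n-h_n|\le K_{\sigma_{n-1}},\\ (h_n,\ \sigma_{n-1}+1)&\text{otherwise.}\end{cases}\end{aligned} \tag{2}$$

We impose the following Conditions.

**B1.** $\psi\in C^1$, $\psi'$ is bounded, and $\inf\psi'>-1$.

**B2.** $a>0$, $f\in C^2$, $\inf af'>1/2$, and $f'$ grows at most polynomially.

**B3.** The $w_n$ are i.i.d. and independent of $x_0$, with mean $0$, variance $s^2$, all moments finite, and a continuous positive density.

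**B4.** $0<K_0<K_1<\cdots$, $K_j\to\infty$, and $K_j\le C^{j+1}$ for some $C$.

By B1, the dynamics satisfy Condition A3 of [13], and the limits

$$h=\lim h_n,\qquad \theta=\lim(x_n-h_n)$$

exist. The map $x_0\mapsto\theta$ is a $C^1$ diffeomorphism, with derivative $\prod_n g_n'(x_{n-1})$. We may therefore describe the initial state by $\theta$.

**B5.** $\theta$ has a density $\pi$ that is continuous and positive on a compact interval $I$ and zero outside it. Neither endpoint of $I$ is one of the points $\pm K_j$.

Let $P_\theta$ be the law given $\theta$, and let $P$ be the joint law. Write $T$ for the last truncation time, with $T=0$ if there is none, and put

$$\Delta_n=\hat x_n-x_n,\qquad R_n=E\Delta_n^2,\qquad \mathcal B=I\cap\{\pm K_j:j\ge0\}.$$

Define

$$b(\theta)=af'(h+\theta),\qquad \Sigma(\theta)=\frac{a^2s^2}{2b(\theta)-1},\qquad V(\theta)=\operatorname{sgn}(\theta)\{\psi(h+\theta)-\psi(h)\}.$$

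Here $\Sigma$ is the usual asymptotic variance, and $V$ measures the outward velocity of the state relative to the reference. The benchmark for $nR_n$ is $\bar\Sigma=\int\Sigma\,\pi\,d\theta$.

## 3 Mean Square Error for a Random Initial State

Let $\mathcal A\varphi=\varphi''-x\varphi'$, and let $\nu(\ell)$ be the principal Dirichlet eigenvalue of $-\mathcal A$ on $(-\infty,\ell)$. We use the following classical facts (see [9], [11]).

- $\nu(\ell)$ is the smallest $\nu>0$ with $D_\nu(-\ell)=0$, where $D_\nu$ is the parabolic cylinder function.
- As $\ell$ increases, $\nu(\ell)$ decreases continuously and strictly from $\infty$ to $0$, and $\nu(0)=1$.
- The eigenfunction $u(x)=e^{x^2/4}D_\nu(-x)$ is positive on $(-\infty,\ell)$, and $u'(\ell)<0$. As $x\to-\infty$, $u(x)\sim|x|^\nu$ and all derivatives of $u$ are polynomially bounded.

For $\kappa\in\mathcal B$, put

$$\mu_\kappa=\begin{cases}\alpha,&\alpha<\frac12,\ V(\kappa)>0,\\ \infty,&\alpha<\frac12,\ V(\kappa)<0,\\ \frac12+\big(b(\kappa)-\frac12\big)\,\nu\big(2V(\kappa)/\sqrt{\Sigma(\kappa)}\big),&\alpha=\frac12,\\ b(\kappa),&\alpha>\frac12.\end{cases} \tag{3}$$

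Let $\mu=\min_{\kappa\in\mathcal B}\mu_\kappa$, with $\mu=\infty$ if $\mathcal B$ is empty.

**Theorem 1.** Assume B1–B5. If $\alpha<1/2$, assume also that $V(\kappa)\ne0$ for all $\kappa\in\mathcal B$. Then $P(T>n)\asymp n^{-\mu}$ if $\mu<\infty$, and $P(T>n)$ decays faster than every power if $\mu=\infty$. Moreover:

(a) if $\mu>1$, then $nR_n\to\bar\Sigma$;

(b) if $\mu=1$, then $\bar\Sigma<\liminf nR_n\le\limsup nR_n<\infty$;

(c) if $\mu<1$, then $R_n\asymp n^{-\mu}$. ◇

The recovery from a reset is described by the solution of

$$\Phi_\theta'(r)=-a\{f(h+\theta+\Phi_\theta(r))-f(h+\theta)\},\qquad \Phi_\theta(0)=-\theta.$$

**Theorem 2.** In the setting of Theorem 1, let $\alpha<1/2$ and suppose that $V(\kappa)>0$ for some $\kappa\in\mathcal B$. Then

$$\lim_{n\to\infty}n^\alpha R_n=\sum_{\kappa\in\mathcal B:\,V(\kappa)>0}\pi(\kappa)\,q_\kappa V(\kappa)\int_0^\infty\Phi_\kappa(r)^2e^{\alpha r}\,dr\ \in(0,\infty). \tag{4}$$

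Here $q_\kappa>0$ is the $P_\kappa$-probability that the bound $|\kappa|$ is never violated. ◇

**Remark.** The proofs also give $nE_\theta\Delta_n^2\to\Sigma(\theta)$ for every $\theta\in I\setminus\mathcal B$, a set of full probability. Thus the loss cannot be seen from the asymptotics at a typical fixed state. In Theorem 2 the exponent does not depend on the gain. ◇

We fix some conventions for the proofs. The letters $C,c,\delta$ denote positive constants that may change from line to line. The letter $Z$ denotes a random variable $Z\ge1$, also changing, which does not depend on the time index and has each moment bounded uniformly in $\theta\in I$. In particular $CZ^C$ is again a $Z$, so an inequality $k^\delta\le Z$ may be rewritten as $k\le Z$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$, uniformly in $\theta$. For example, $P_\theta(Z>n^\delta)$ is negligible.

Put $z_k=x_k-h_k$. Summing the increments in (1) gives $z_k=\theta+O(k^{-\alpha})$. For $\theta>0$ and $\alpha\le1/2$ it gives more precisely

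$$z_k=\theta-\alpha^{-1}V(\theta)k^{-\alpha}+O(k^{-2\alpha}). \tag{5}$$

The error obeys $\tilde x_k-x_k=G_k(\Delta_{k-1})+aw_k/k$, where

$$G_k(e)=g_k(x_{k-1}+e)-x_k-\frac ak\{f(g_k(x_{k-1}+e))-f(x_k)\}.$$

We compare it with the linear recursion

$$N_k=(1-1/k)^{b(\theta)}N_{k-1}+aw_k/k,\qquad N_0=0.$$

Since $N_k=ak^{-b}\sum_{i\le k}i^{b-1}w_i$ with $b=b(\theta)$, we have $kE_\theta N_k^2\to\Sigma(\theta)$ uniformly on $I$. The Marcinkiewicz–Zygmund inequality gives $\|N_k\|_r\le C_rk^{-1/2}$ for every $r$. Hence, for any $\eta>0$,

$$|N_k|\le Zk^{-1/2+\eta},\qquad |w_k|\le Zk^\eta. \tag{6}$$

Fix $b_0$ with $1/2<b_0<\min\{1,\ 1/2+\alpha,\ \inf af'\}$, and take $\eta$ sufficiently small. Let $L_k$ be the last truncation time not exceeding $k$, with $L_k=0$ if there is none.

The first lemma is a tail bound of the kind given in [1].

**Lemma 1.** $K_{\sigma_\infty}\le Z$. ◇

*Proof.* Let $R=\sup_{k,\theta}|z_k|$. Suppose that the $i$-th truncation occurs at time $m$, so that $m\ge i$ and $|\Delta_m|\le R$. For large $i$ we have $0\le G_k'\le1$ on $[-R-1,R+1]$ for all $k>m$. As long as the error stays in this interval and no truncation occurs, Abel summation gives

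$$|\tilde x_k-x_k|\le R+2\sup_l\Big|\sum_{m<k'\le l}aw_{k'}/k'\Big|.$$

By Kolmogorov's inequality, the supremum exceeds $1/2$ with conditional probability at most $C/i$. Otherwise, for large $i$, no further truncation occurs. Thus $P_\theta(\sigma_\infty\ge i)\le C^i/i!$, and B4 completes the proof. ◇

**Lemma 2.** For all $k\ge1$,

$$|\tilde x_k-x_k-N_k|\le C(L_{k-1}/k)^{b_0}+Zk^{-b_0},\qquad |\Delta_k-N_k|\le C(L_k/k)^{b_0}+Zk^{-b_0}, \tag{7}$$

$$|\tilde x_k-h_k|\le|\theta|+Zk^{-\delta}. \tag{8}$$

For each fixed $t\in(0,1)$,

$$|\Delta_n-\Phi_\theta(\log(n/L_n))|\le Zn^{-\delta}\quad\text{on }\{L_n>tn\}. \tag{9}$$

◇

*Proof.* Lemma 1, B2 and (6) give $|\hat x_k|+|\tilde x_k|\le Z$. So there is a time $k_1\le Z$ such that $|N_k|\le1$ for $k\ge k_1$ and, for $k>k_1$,

$$0\le G_k'\le(1-1/k)^{b_0}\quad\text{between }N_{k-1}\text{ and }\Delta_{k-1}.$$

For $k>k_1$, Taylor's formula gives

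$$G_k(N_{k-1})-(1-1/k)^{b(\theta)}N_{k-1}=O\big((k^{-1-\alpha}+k^{-2})|N_{k-1}|+N_{k-1}^2/k\big)=O(Zk^{-1-b_0-\delta}).$$

Let $L=L_{k-1}$, and iterate the recursion for $\Delta-N$ from time $\max(L,k_1)$. We obtain

$$\tilde x_k-x_k=N_k-\rho_k(z_L+N_L)+O(Zk^{-b_0}),\qquad 0\le\rho_k\le(L/k)^{b_0}, \tag{10}$$

with $\rho_k=0$ if $L\le k_1$. For $k\le k_1$ this formula is trivial.

Formula (10) proves the first bound in (7). The second follows, since $\Delta_k=-z_k$ at a truncation. For (8), write

$$z_k-\rho_kz_L=(1-\rho_k)\theta+(z_k-\theta)-\rho_k(z_L-\theta),$$

and note that $\rho_k(|z_L-\theta|+|N_L|)\le Zk^{-\delta}$.

For (9) we may suppose $tn>Z$. On $[L_n,n]$ the difference $d_k=\Delta_k-N_k$ is then bounded by a constant, by (7). It starts from $-\theta+O(Zn^{-\delta})$ and satisfies

$$d_k=d_{k-1}-\frac ak\{f(h+\theta+d_{k-1})-f(h+\theta)\}+O(Zk^{-1-\delta}).$$

This is a perturbed Euler scheme for $\Phi_\theta$ over a bounded interval of logarithmic time. Gronwall's inequality gives (9). ◇

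Let $T_j$ be the time at which the bound $K_j$ is violated, with $T_j=\infty$ if this never happens and $T_{-1}=0$. For $\kappa\in\mathcal B$ with $|\kappa|=K_j$, write

$$\tau=T_j,\qquad \epsilon=\theta-\kappa,\qquad U_\kappa=\{|\epsilon|\le\delta_0\}.$$

Reflection $x\mapsto-x$ allows us to assume $\kappa>0$ when studying one boundary.

**Lemma 3.** Let $\delta_0$ be sufficiently small. Outside $\bigcup_\kappa U_\kappa$ we have $T\le Z$. On $U_\kappa$, all truncations other than the one at $\tau$ occur by time $Z$, and

$$z_k+N_k\le\kappa+Zk^{-b_0}\quad(k<\tau),\qquad |z_\tau+N_\tau-\kappa|\le Z\tau^{-b_0}\quad(\tau<\infty). \tag{11}$$

◇

*Proof.* If $K_i\ge|\theta|+\delta$ and $T_i<\infty$, then (8) gives $T_i\le Z$, with one $Z$ for all such $i$.

If $K_i\le|\theta|-\delta$ and $T_{i-1}<k<T_i$, then (7) gives $\delta\le C(T_{i-1}/k)^{b_0}+Zk^{-\delta}$. Hence $T_i\le CT_{i-1}+Z$, and induction over these finitely many $i$ gives $T_i\le Z$. This proves the assertions about truncation times.

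In particular $T_{j-1}\le Z$ on $U_\kappa$, so (7) gives

$$\tilde x_k-h_k=z_k+N_k+O(Zk^{-b_0})\qquad(k\le\tau).$$

The first part of (11) follows. Unless $\tau\le Z$, the exit at time $\tau$ is through $+\kappa$. Also, the increments of $z_k+N_k$ are $O(Zk^{-1+\eta})$. These two facts give the second part. ◇

For lower bounds we use a *restarted law*. This is the conditional law given the past at a time $m>j$ at which $\sigma_m=j$ and $|\Delta_m|\le C_0m^{-1/2}$, for a fixed $C_0$. Under it we set $N_m=\Delta_m$ and count only later truncations in $L_k$. Then $\|N_k\|_r\le C_rk^{-1/2}$ for $k\ge m$, and $\Delta_m-N_m=0$. The proofs of (6), Lemmas 1 and 2, and (11) therefore apply for $k\ge m$, with constants independent of $m$.

Such states are reachable. Given the past, $\tilde x_k$ has a continuous positive density. So for fixed $m$ we can force truncations at times $1,\dots,j$, none at times $j+1,\dots,m$, and $\hat x_m-h_m$ in any prescribed subinterval of $(-\kappa,\kappa)$. The probability is bounded below uniformly in $\theta\in I$ and over subintervals of a given length.

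**Lemma 4.** Let $\alpha<1/2$. If $V(\kappa)<0$, then on $U_\kappa$ either $\tau\le Z$ or $\tau=\infty$. If $V(\kappa)>0$, then $q_\kappa>0$ and

$$\lim_{n\to\infty}n^\alpha P(U_\kappa,\ n<\tau<\infty)=\pi(\kappa)q_\kappa V(\kappa)/\alpha. \tag{12}$$

◇

*Proof.* Take $\delta_0$ so small that $V(\theta)/V(\kappa)\in[1/2,2]$ on $U_\kappa$. By (5), (6) and (11),

$$\alpha\epsilon k^\alpha\le V(\theta)+Zk^{-\delta}\quad(k<\tau),\qquad |\alpha\epsilon\tau^\alpha-V(\theta)|\le Z\tau^{-\delta}\quad(\tau<\infty). \tag{13}$$

Suppose $V(\kappa)<0$ and $2\le\tau<\infty$. Use the first relation at $k=\lfloor\tau/2\rfloor$ and eliminate $\epsilon$ with the second. This gives $(2^\alpha-1)|V(\theta)|\le Z\tau^{-\delta}$, so $\tau\le Z$.

Now suppose $V(\kappa)>0$, and put $\epsilon=yV(\kappa)n^{-\alpha}/\alpha$. By (13), $P_\theta(n<\tau<\infty)$ is negligible uniformly for $y\notin[0,3]$. It tends to zero for each fixed $y>1$.

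For fixed $0<y<1$, (13) shows that $\tau<\infty$. It also shows that, for large $n$, the event $m<\tau\le n$ forces $Z\ge c_ym^\delta$. For fixed $m$ we have $P_\theta(\tau>m)\to P_\kappa(\tau>m)$ as $\theta\to\kappa$, because almost surely no $\tilde x_k-h_k$ lies exactly on a boundary. Letting $n\to\infty$ and then $m\to\infty$ gives $P_\theta(n<\tau<\infty)\to q_\kappa$. Bounded convergence in $y$ proves (12).

Finally, take $\theta=\kappa$ and restart at a large time $m$ with $|\Delta_m|\le m^{-1/2}$. By (5), such a state lies inside the bound and is reachable. By (13), $\tau<\infty$ then forces $m<\tau\le Z$, which has probability less than one for large $m$. Hence $q_\kappa>0$. ◇

**Lemma 5.** Let $\alpha\ge1/2$. There is $t\in(0,1)$ such that, for all large $n$,

$$P(U_\kappa,\ n<\tau<\infty)\le Cn^{-\mu_\kappa},\qquad P(U_\kappa,\ tn<\tau\le n)\ge cn^{-\mu_\kappa}.$$

◇

*Proof.* Write $\beta=b(\kappa)-1/2$ and $\Sigma=\Sigma(\kappa)$. Let $\ell=2V(\kappa)/\sqrt\Sigma$ if $\alpha=1/2$, and $\ell=0$ if $\alpha>1/2$. Put $\lambda=\beta\nu(\ell)$, so that $\mu_\kappa=\lambda+1/2$.

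Define $N_k'$ like $N_k$, with $b(\kappa)$ in place of $b(\theta)$, and let $X_k=\sqrt{k/\Sigma}\,N_k'$. Then

$$X_k=(1-1/k)^\beta X_{k-1}+\sqrt{2\beta/k}\;w_k/s,$$

and every moment of $X_k$ is bounded. Differentiating the weights in $b$ gives $\|N_k-N_k'\|_r\le C_r|\epsilon|k^{-1/2}$, and hence $|N_k-N_k'|\le|\epsilon|Zk^{-1/2+\eta}$. Also $V(\theta)-V(\kappa)=O(|\epsilon|)$. Thus (11) and the expansion of $z_k$ yield

$$X_k\le\ell+C|\epsilon|\sqrt k+Zk^{-\delta}\qquad(k<\tau), \tag{14}$$

$$\big|X_\tau-\ell+\epsilon\sqrt{\tau/\Sigma}\big|\le\tfrac12|\epsilon|\sqrt{\tau/\Sigma}+Z\tau^{-\delta}\qquad(\tau<\infty). \tag{15}$$

Fix a large $m$. In Steps 1–3 the probability is either $P_\theta$ or a law restarted at $m$, and the constants do not depend on $m$. Put $p_k=P(\tau>k)$.

Let $\varphi$ be smooth, with polynomially bounded derivatives, and let $r\ge0$. Taylor's formula gives, for $m\le k<k'$,

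$$\begin{aligned}&E\big[(\tau\wedge k')^r\varphi(X_{\tau\wedge k'})-k^r\varphi(X_k);\ \tau>k\big]\\&\quad=\sum_{i=k+1}^{k'}\Big\{i^{r-1}E\big[(r\varphi+\beta\mathcal A\varphi)(X_{i-1});\ \tau\ge i\big]+O\big(i^{r-5/4}(p_{i-1}+i^{-\lambda})\big)\Big\}.\end{aligned} \tag{16}$$

Indeed, the conditional remainder in one step is $O(i^{r-3/2}(1+|X_{i-1}|)^C)$. The last factor exceeds $i^{1/4}$ only on an event whose contribution is negligible.

*Step 1: an approximate martingale.* Keep the eigenfunction $u$ on $(-\infty,\ell+\delta_1]$ for a small $\delta_1$, and extend it smoothly to be negative and eventually constant to the right. Then $|u(x)|\ge c\min(1,|x-\ell|)$ for all $x$.

Let $n\ge m$, and suppose that $\zeta=|\epsilon|\sqrt n+m^{-\delta}$ is small. Put

$$Q=\max\Big\{1,\ \max_{m\le k\le n}(k/m)^\lambda p_k\Big\}.$$

Splitting according to whether $Z\le k^{\delta/2}$ in (14) and (15), and then decreasing $\delta$, we get for $m\le k\le n$

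$$E\big[|u(X_\tau)|;\ k<\tau\le 2k\wedge n\big]+E\big[u(X_k)^-;\ \tau>k\big]\le C(|\epsilon|\sqrt k+k^{-\delta})\,Q\,(m/k)^\lambda. \tag{17}$$

Apply (16) with $\varphi=u$ and $r=\lambda$. By (14), the drift $\lambda u+\beta\mathcal Au$ vanishes before $\tau$ except on negligible events. Summing (17) over dyadic blocks to control the term at $\tau$, we obtain

$$(k/m)^\lambda E[u(X_k);\ \tau>k]=E[u(X_m);\ \tau>m]+O(\zeta Q),\qquad m\le k\le n. \tag{18}$$

Together with (17), this gives

$$E[|u(X_k)|;\ \tau>k]\le C(1+\zeta Q)(m/k)^\lambda. \tag{19}$$

*Step 2: the survival probability.* Choose a smooth compactly supported $\phi$ equal to $(x-\ell)^2$ near $\ell$. Then $|\phi|\le C|u|$ and $\mathcal A\phi\ge1-C|u|$ everywhere. Apply (16) with $\varphi=\phi$, $r=0$ and $k'=2k\le n$. By (17) and (19),

$$\beta\sum_{k<i\le2k}p_{i-1}/i\le C(1+\zeta Q)(m/k)^\lambda.$$

The left side is at least $\beta p_{2k}/2$. Since $p_k$ is nonincreasing, $Q\le C+C\zeta Q$. Therefore $Q\le C$ when $\zeta$ is small enough.

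If $|\epsilon|\sqrt n$ is not small, we bound $p_n$ by its value at a time of order $\epsilon^{-2}$, or by $1$ if that time is less than $m$. Hence, for all $n\ge m$ and $|\epsilon|\le\delta_0$,

$$p_n\le C(m/n)^\lambda(1+|\epsilon|\sqrt n)^{2\lambda}. \tag{20}$$

*Step 3: higher moments.* Take $\varphi=x^{2d}$ and $r=\lambda+1$, with $d$ a large integer. Then $r\varphi+\beta\mathcal A\varphi\le C$. Applying (16) from time $m$ and using (20), we find for $n'\in\{n,2n\}$

$$E\big[X_{\tau\wedge n'}^{2d};\ \tau>n\big]\le C(m/n)^\lambda(1+|\epsilon|\sqrt n)^{2\lambda}. \tag{21}$$

*Step 4: the upper bound.* Work under $P_\theta$ with $m$ fixed. If $|\epsilon|\sqrt n$ is large, (15) shows that $n<\tau\le2n$ forces $|X_\tau|\ge c|\epsilon|\sqrt n$, outside a negligible event. By (20), (21) and Markov's inequality,

$$P_\theta(n<\tau\le2n)\le Cn^{-\lambda}(1+|\epsilon|\sqrt n)^{-2}+\text{negligible}.$$

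Integration in $\epsilon$ gives $Cn^{-\lambda-1/2}$. Summation over dyadic blocks proves the first assertion.

*Step 5: the lower bound.* Restart at $m$ with $X_m\in[\ell-2,\ell-1]$, so that $u(X_m)\ge c$. For $m$ large and $|\epsilon|\sqrt n\le c_1$ with $c_1$ small, (18) and (21) give

$$E[u(X_n);\ \tau>n]\ge c(m/n)^\lambda,\qquad E[u(X_n)^2;\ \tau>n]\le C(m/n)^\lambda.$$

The Cauchy–Schwarz inequality gives $p_n\ge c(m/n)^\lambda$.

Now fix $m$. These starting states lie inside the bound and are reachable. Hence $cn^{-\lambda}\le P_\theta(\tau>n)\le Cn^{-\lambda}$ whenever $n\ge m$ and $|\epsilon|\sqrt n\le c_1$. For a small fixed $t$, subtraction gives $P_\theta(tn<\tau\le n)\ge n^{-\lambda}$ for large $n$. Integrating over $|\epsilon|\le c_1n^{-1/2}$ proves the second assertion. ◇

It remains to pass from truncation times to the error. Choose $\omega>0$ with $b_0(1-\omega)>1/2$, and let $A_n=\{L_n>n^\omega\}$.

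**Lemma 6.** Uniformly in $\theta\in I$ and $0<t\le1$,

$$nE_\theta[\Delta_n^2;\ A_n^c]=\Sigma(\theta)+o(1)+O(P_\theta(A_n)^{1/2}), \tag{22}$$

$$E_\theta[\Delta_n^2;\ A_n,\ L_n\le tn]\le CE_\theta[(L_n/n)^{2b_0};\ L_n\le tn]+\frac{o(1)+CP_\theta(A_n)^{1/2}}n. \tag{23}$$

◇

*Proof.* On $A_n^c$, (7) gives $|\Delta_n-N_n|\le Zn^{-b_0(1-\omega)}$, which is $o(n^{-1/2})$ in $L^2$. Also

$$E_\theta[N_n^2;A_n]\le\|N_n\|_4^2\,P_\theta(A_n)^{1/2}\le CP_\theta(A_n)^{1/2}/n.$$

These two bounds give (22). The second bound and (7) give (23). ◇

**Proof of Theorem 1.** Lemmas 3–5 give the assertion about $P(T>n)$. In particular $P(A_n)\to0$, so integration of (22) gives

$$R_n=\frac{\bar\Sigma+o(1)}n+\mathcal E_n,\qquad \mathcal E_n=E[\Delta_n^2;A_n].$$

We have $L_n\le\min(T,n)$ and $2b_0>1$. Hence (23) with $t=1$ shows that $\mathcal E_n=o(1/n)$ if $\mu>1$, and that $\mathcal E_n\le Cn^{-\mu}$ if $\mu\le1$.

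If $\mu<\infty$, Lemmas 4 and 5 provide $\kappa$ and $t$ such that $P(U_\kappa,\ L_n>tn)\ge cn^{-\mu}$. For $\theta$ in $U_\kappa$, the function $|\Phi_\theta|$ is bounded away from zero on $[0,\log(1/t)]$. Thus (9) gives $\mathcal E_n\ge cn^{-\mu}$. Statements (a)–(c) follow. ◇

**Proof of Theorem 2.** Fix $t\in(0,1)$. By (23) and the bound $P(T>k)\le Ck^{-\alpha}$,

$$\limsup_n n^\alpha E[\Delta_n^2;\ L_n\le tn]\le Ct^{2b_0-\alpha}.$$

By Lemma 3 and (13), outside a negligible event, $L_n>tn$ means that $L_n=\tau$ for a boundary $\kappa$ with $V(\kappa)>0$ and $|\theta-\kappa|=O(n^{-\alpha})$. By (12), the corresponding law of $\tau/n$ on $(t,1]$, multiplied by $n^\alpha$, converges to the measure

$$\pi(\kappa)q_\kappa V(\kappa)\,\xi^{-1-\alpha}\,d\xi.$$

Using (9), we obtain

$$n^\alpha E[\Delta_n^2;\ L_n>tn]\to\sum_{\kappa:\,V(\kappa)>0}\pi(\kappa)q_\kappa V(\kappa)\int_t^1\Phi_\kappa(\log(1/\xi))^2\,\xi^{-1-\alpha}\,d\xi.$$

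Let $t\downarrow0$ and substitute $\xi=e^{-r}$. The integrals converge because $|\Phi_\kappa(r)|\le|\kappa|e^{-b_0r}$. ◇

## 4 Improvement by Creeping Bounds

In Lemma 4, late resets are harmless when the state moves inward relative to the boundary. We can impose this situation by letting the boundary creep outward. In (2), replace $K_j$ at time $n$ by

$$K_{j,n}=K_j-\frac{K_0}{2+\log n}. \tag{24}$$

The bound is still limited by $K_j$ until the next reset, and the modification requires no knowledge of $\alpha$, $\psi$, $f$ or $\pi$.

**Theorem 3.** Assume B1–B5, with any $\alpha>0$ and no restriction on $V$. For the filter with bounds (24), $\sup_{\theta\in I}P_\theta(T>n)$ decays faster than every power of $n$, and

$$\sup_{\theta\in I}\big|nE_\theta\Delta_n^2-\Sigma(\theta)\big|\to0.$$

In particular, $nR_n\to\bar\Sigma$. ◇

*Proof.* Lemmas 1, 2 and 6 hold with the same proofs. We show that $T\le Z$.

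Suppose that $T_j=k<\infty$. By (8),

$$K_{j,k}\le|\theta|+Zk^{-\delta}. \tag{25}$$

If $K_j>K_0+\max_{\theta\in I}|\theta|$, this already gives $k\le Z$, with one $Z$ for all such $j$.

For the remaining finitely many $j$ we use induction, so assume $T_{j-1}\le Z$. Put $l=\lfloor k/2\rfloor$. If $l\le T_{j-1}$, then $k\le Z$. Otherwise no truncation occurred at time $l$, and (7) gives

$$|\theta|\le K_{j,l}+Zk^{-\delta}.$$

Combining this with (25) yields

$$\frac c{(2+\log k)^2}\le K_{j,k}-K_{j,l}\le Zk^{-\delta}.$$

Again $k\le Z$. Hence $T\le Z$, which proves the first assertion. The second follows from (22) and (23), since $E_\theta(L_n/n)^{2b_0}\le Cn^{-2b_0}$. ◇

## 5 Examples

In both examples the noise is Gaussian, $h_0=0$, $K_j=2^j$, and $\theta$ is uniform on $I=[-5,5]$. Thus $\mathcal B=\{\pm1,\pm2,\pm4\}$.

**Example 1.** Let $f(x)=x$ and $\psi(x)=\gamma x$, with $\gamma>-1$ and $a>1/2$. Without truncations, $nR_n\to a^2s^2/(2a-1)$ by Chung's lemma [5]. With truncations, $\gamma>0$ and $\alpha<1/2$, Theorem 2 gives instead

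$$R_n\sim\frac{\gamma\,n^{-\alpha}}{10(2a-\alpha)}\sum_{\kappa\in\mathcal B}q_\kappa|\kappa|^3.$$

Now take $a=1$, which minimizes the asymptotic variance, and $\alpha=1/2$. Then

$$\mu_\kappa=\tfrac12\{1+\nu(2\gamma|\kappa|/s)\}.$$

For $\gamma<0$ the filter attains $R_n\sim s^2/n$. For $\gamma=0$ it loses a constant factor. For every $\gamma>0$ it loses a power of $n$.

**Example 2.** Let $f(x)=x+x^3$, $\psi(x)=\frac12\sin x$ and $\alpha=1/4$. Then $V(\kappa)=\frac12\sin|\kappa|$. The boundaries $\pm1$ and $\pm2$ contribute to (4), while $\pm4$ do not. For every $a>1/2$, the filter (2) has $R_n\sim Cn^{-1/4}$ for some $C>0$. With the bounds (24), it has $R_n\sim\bar\Sigma/n$.

## 6 Conclusion

For the scalar systems of Section 2, the mean square error under a random initial state is controlled by the motion of the state across the truncation boundaries. Slow outward motion can reduce the rate from $1/n$ to an arbitrarily small power of $1/n$, whatever the admissible gain. Creeping bounds remove this loss uniformly over the initial states considered.

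The results do not cover unknown disturbances, observation functions with vanishing slope, or the sign-change acceleration of [13]. Theorems 1 and 2 also leave out the case $\alpha<1/2$ with $V(\kappa)=0$.
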